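# Non-convex Hessian shrinkage escapes the blur–staircase trade-off of local convex denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total variation keeps edges sharp but turns ramps into staircases. The Hessian-Schatten norm restores ramps but blurs edges. Ghulyani and Arigovindan proposed to avoid both defects by applying a non-convex shrinkage penalty to the singular values of the Hessian. We analyse this proposal for denoising an $n\times n$ periodic image in Gaussian noise. With exponent $q=1/2$ and a small shrinkage threshold, every global minimizer is minimax optimal, up to a logarithm, on piecewise smooth images with at least $n$ edge pixels and on Hölder classes of order at most two. Its parameters depend only on the noise level and the image size. We then prove a blur–staircase inequality for all sums of convex functions of small image patches. The functions may be arbitrary and may vary with position. For noise levels between $n^{-2}$ and $1$, we determine, up to logarithms, the best risk that such a convex regularizer can achieve on these piecewise smooth images. It can exceed the non-convex risk by a power of $n$.

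## 1 Introduction

Total variation (TV) [1] produces staircases. The Hessian-Schatten (HS) norm [2] removes them at the expense of sharp edges. Non-convex penalties favour sharp transitions [3], and Ghulyani and Arigovindan [4] therefore applied the $q$-shrinkage penalty of [5] to the singular values of the Hessian. Their regularizer, called QSHS, gave sharper reconstructions with $q=1/2$, notably of dot-like structures. They attribute over-smoothing to convexity itself. This leaves two questions. Does QSHS provably avoid both defects? Could a better designed, or learned, convex regularizer do the same?

Risk bounds are known for TV [6, 7] and its higher-order versions [8], and linear smoothers are known to be suboptimal on TV classes [9]. Bellec [10] bounds the error of seminorm penalties from below by a noise term and a bias term. Limits of convex penalties in regression with random designs appear in [11, 12]. Adaptation to unknown smoothness is classically obtained with wavelets [13] or by searching over partitions [14]. To our knowledge, these works give neither an adaptive guarantee for a non-convex Hessian penalty nor a lower bound for all local convex regularizers.

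For denoising, we answer both questions through the following contributions:

1. an oracle inequality for global minimizers of QSHS with $q=1/2$ and a small threshold;
2. adaptation of this one estimator to unknown edges, curvature and smoothness;
3. a blur–staircase inequality for every local convex regularizer that retains small features;
4. the optimal risk of local convex regularization on piecewise smooth images, up to logarithms, together with a regularizer that attains it.

The upper bounds use covering arguments in the tradition of [15, 16], nonlinear approximation [17], and the subadditivity argument for concave penalties [18]. The lower bound begins with a variant of the bias argument of [10]. Its main step localizes a monotonicity inequality, as in the div–curl method [19].

### 1.1 Organization of the paper

Section 2 describes the model and the regularizers. Section 3 states the results, and Section 4 compares the rates and discusses their scope. The proofs are in Section 5.

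## 2 Formulation

### 2.1 Forward model

Let $n\ge16$ be a power of two and $N=n^2$. An image is a real function on $\Omega=(\mathbb Z/n\mathbb Z)^2$, identified with its periodic extension. We observe
$$m=f+\eta,\qquad \eta\sim\mathcal N(0,\sigma^2I).$$
This is the fully sampled case of the model in [4].

Let $D_1,D_2$ be the forward differences, $\nabla u=(D_1u,D_2u)$, and $\mathcal Hu=(D_iD_ju)_{i,j}$. We write $|\cdot|$ for the Euclidean or Frobenius norm at one pixel. The $\ell^2$ norms over $\Omega$ and over a set $Q$ are $\|\cdot\|$ and $\|\cdot\|_Q$. Put $Q(\mathbf c,\ell)=\{\mathbf r:|\mathbf r-\mathbf c|_\infty\le\ell\}$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute unless indicated. The risk of an estimator on a class $\mathcal F$ is
$$\operatorname{Risk}(\mathcal F)=\sup_{f\in\mathcal F}\mathbb E\|\hat u-f\|^2 .$$

### 2.2 Image classes

**Definition 2.1.** The class $\mathcal C_s$ consists of the images with $\|f\|_\infty\le1$ such that, outside some set $S$ of at most $s$ pixels,
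$$|\nabla f|\le 1/n,\qquad |\mathcal Hf|\le 1/n^2 .$$
The subclass $\mathcal D_s$ consists of those for which $\nabla f$ and $\mathcal Hf$ vanish outside $S$.

Thus $\mathcal C_0$ contains smooth images and $\mathcal D_s$ contains piecewise constant images. Sampling a suitably normalized piecewise $C^2$ function with finitely many rectifiable edges gives an element of $\mathcal C_s$ with $s\asymp n$. Thin lines and dots are allowed.

### 2.3 The QSHS penalty

**Literature Theorem 2.1** ([5], Theorem II.4 and equation (17)). *For $\tau>0$ and $0<q<1$, the map*
$$x\mapsto\operatorname{sign}(x)\max\{|x|-\tau^{2-q}|x|^{q-1},0\}$$
*is the proximal map of $\tau g_q$. Here $g_q$ is even, continuous, zero at the origin, and increasing and concave on $[0,\infty)$. If $x>\tau$ is mapped to $v>0$, then $g_q'(v)=(\tau/x)^{1-q}$.*

**Literature Theorem 2.2** (Rotfel'd; see [20]). *If $G$ is increasing and concave on $[0,\infty)$ with $G(0)=0$, then $H\mapsto\sum_iG(\sigma_i(H))$ is subadditive. Here $\sigma_i(H)$ are the singular values.*

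Take $q=1/2$ and $G=g_{1/2}/(2\sqrt\tau)$. For $\tau=0$, take $G(v)=\sqrt v$. Since $v\le x\le v+\tau$, integration gives $\sqrt v-\sqrt\tau\le G(v)\le\sqrt v$. The penalty $\Phi(H)=G(\sigma_1(H))+G(\sigma_2(H))$ therefore satisfies
$$|H|^{1/2}-2\sqrt\tau\le\Phi(H)\le2|H|^{1/2},\qquad \Phi(H+H')\le\Phi(H)+\Phi(H').\tag{1}$$

The exponent $1/2$ is special. A pyramid of width $k$ and unit norm has about $k$ crease pixels, with Hessians of size $k^{-2}$. Hence $\sum|\mathcal Hu|^q\asymp k^{1-2q}$, and only $q=1/2$ charges all scales equally.

### 2.4 Local convex regularizers

**Definition 2.2.** Let $u_{\mathbf z}$ be the patch of $u$ on the window $\mathbf z+\{0,\dots,d-1\}^2$, where $d\le n$. A *local convex regularizer of range $d$* is a functional
$$R(u)=\sum_{\mathbf z\in\Omega}\phi_{\mathbf z}(u_{\mathbf z}),\qquad R\not\equiv+\infty,$$
where each $\phi_{\mathbf z}:\mathbb R^{d\times d}\to\mathbb R\cup\{+\infty\}$ is closed and convex. Its estimator is the minimizer of $\frac12\|u-m\|^2+R(u)$.

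The functions $\phi_{\mathbf z}$ may depend arbitrarily on $\mathbf z$, $n$, $\sigma$ and the image class. Examples are TV, Huber-TV, TV-2, HS, box constraints, learned convex filter penalties [21], and their sums.

## 3 Image restoration problem

The QSHS estimator is any measurable choice of global minimizer of
$$\mathcal J(u)=\tfrac12\|u-m\|^2+t^{3/2}\sum_{\mathbf r}\Phi(\mathcal Hu(\mathbf r)),\qquad t=C_0\sigma\sqrt{\log N},\quad 0\le\tau\le t/N^2,\tag{2}$$
where $C_0$ is a sufficiently large absolute constant. The weight and the threshold $\tau$ are separate parameters here, whereas [4] uses one symbol for both. The cost is continuous and coercive, so minimizers exist.

### 3.1 Recovery guarantees

Define
$$E_t(u)=\sum_{\mathbf r}\min\{t^2,\ t^{3/2}|\mathcal Hu(\mathbf r)|^{1/2}\},\qquad 
\mathcal K_t(f)=t^2+\inf_u\big\{\|u-f\|^2+E_t(u)\big\}.$$

**Theorem 1.** *For every image $f$, the estimator (2) satisfies $\mathbb E\|\hat u-f\|^2\lesssim\mathcal K_t(f)$.*

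For $1\le2^j<n$ and $\mathbf z\in2^j\mathbb Z^2/n\mathbb Z^2$, let $\operatorname{osc}_{j,\mathbf z}(f)$ be the $\ell^2$ distance from $f$ to the affine functions on the square $Q(\mathbf z,2^{j+2})\subset\mathbb Z^2$.

**Theorem 2.** *The estimator (2) satisfies both of the following bounds.*

*(a) If $|\mathcal Hf|\le\kappa$ outside a set of $s$ pixels, then*
$$\mathbb E\|\hat u-f\|^2\lesssim t^2(1+s)+t^{4/3}\kappa^{2/3}N .$$

*(b) If $1/2<p<2$ and $\#\{(j,\mathbf z):\operatorname{osc}_{j,\mathbf z}(f)>\epsilon\}\le(A/\epsilon)^p$ for all $\epsilon>0$, then*
$$\mathbb E\|\hat u-f\|^2\lesssim_p t^2+A^pt^{2-p}.$$

The estimator uses none of $s,\kappa,p,A$. Condition (b) is a weak-type Besov condition, which allows spatially varying smoothness.

For example, samples of a periodic function in the unit Hölder ball of order $\alpha\in(0,2]$ have $\operatorname{osc}_{j,\mathbf z}\lesssim2^j(2^j/n)^\alpha$. They satisfy (b) with $p=2/(1+\alpha)$ and $A^p\lesssim N^{1/(1+\alpha)}$. For fixed $\sigma$, the error per pixel is then $O_{\alpha,\sigma}((\log N/N)^{\alpha/(1+\alpha)})$. This is the classical minimax rate [22] up to the logarithm.

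### 3.2 Limits of convex regularization

We measure blur by the error per edge pixel on piecewise constant images, and staircasing by the error on smooth images:
$$b^2=\sigma^2+\frac{\operatorname{Risk}(\mathcal D_s)}{s},\qquad \mathcal S=\sigma^2s+\operatorname{Risk}(\mathcal C_0).$$

**Theorem 3 (blur–staircase inequality).** *Let $R$ be a local convex regularizer of range $d$, and let $s\ge9d^2$. If $b\le1/(100d)$, then*
$$b^2\,\mathcal S\ \gtrsim\ d^{-8}\,\sigma^3\min\{n,\sigma N\}.$$

The hypothesis on $b$ says that features of unit contrast survive denoising. Now put
$$\mathcal E_*=\sigma^2s+\sigma^{4/3}N^{1/3},\qquad \mathcal B=\sqrt{\sigma^3s\,\min\{n,\sigma N\}} .$$

**Theorem 4.** *Let $n\le s\le N$ and $1/N\le\sigma\le1$.*

*(i) Every estimator has $\operatorname{Risk}(\mathcal C_s)\gtrsim\mathcal E_*$. The estimator (2) has $\operatorname{Risk}(\mathcal C_s)\lesssim\mathcal E_*\log N$.*

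*(ii) Every local convex regularizer of range $d$ has $\operatorname{Risk}(\mathcal C_s)\gtrsim\mathcal E_*+d^{-4}\mathcal B$.*

*(iii) Some local convex regularizer of range $9$, depending on $n,s,\sigma$, has $\operatorname{Risk}(\mathcal C_s)\lesssim(\mathcal E_*+\mathcal B)\log^2N$.*

## 4 Comparison of Rates

The table evaluates Theorem 4 for fixed $d\ge 9$, omitting logarithms.

| $s$ | $\sigma$ | Minimax and QSHS | Best local convex | Ratio |
|---|---|---|---|---|
| $n$ | $1$ | $n$ | $n$ | $1$ |
| $n$ | $n^{-1/4}$ | $n^{1/2}$ | $n^{5/8}$ | $n^{1/8}$ |
| $n$ | $n^{-1/2}$ | $1$ | $n^{1/4}$ | $n^{1/4}$ |
| $n$ | $n^{-1}$ | $n^{-2/3}$ | $n^{-1/2}$ | $n^{1/6}$ |
| $n^{4/3}$ | $n^{-1}$ | $n^{-2/3}$ | $n^{-1/3}$ | $n^{1/3}$ |

Wherever the ratio is a power of $n$, a convex regularizer can close the gap only if its range also grows as a power of $n$.

Theorem 3 gives a separation at almost constant noise as well. Take $\sigma=1/\log N$, $s=\lceil N^{1/3}\rceil$, $d$ fixed and $n$ large. Every local convex regularizer with $b\le1/(100d)$ then has risk at least of order $N^{1/2}/\log^3N$ on smooth images. QSHS has $b\to0$ and risk $O(N^{1/3})$ on smooth images.

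The results have four restrictions. They concern denoising, and do not cover undersampled data. The QSHS guarantees concern global minimizers, and we do not claim that ADMM finds one. The lower bound uses small features, so it does not apply to images restricted to a single smooth edge. Finally, Definition 2.2 excludes wavelet penalties and penalties with auxiliary fields, such as TGV [23].

## 5 Theoretical Results and Proofs

### 5.1 Properties of the QSHS penalty

The grid isoperimetric inequality [24] and the coarea formula give the following discrete Sobolev inequality. For a square $Q$ and a median $v_Q$ of $v$ on $Q$,
$$\|v-v_Q\|_Q\lesssim\sum_Q|\nabla v|.\tag{3}$$

**Lemma 1.** *For every square $Q$ and every $h$, some affine function $a$ satisfies*
$$\|h-a\|_Q\lesssim\Big(\sum_Q|\mathcal Hh|^{1/2}\Big)^2 .$$

*Proof.* Let $p_i$ be a median of $D_ih$ on $Q$, and put $v_i=\operatorname{sign}(D_ih-p_i)|D_ih-p_i|^{1/2}$. Then $v_i$ has median zero and $|\nabla v_i|\lesssim|\mathcal Hh|^{1/2}$. By (3),
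$$\sum_Q|D_ih-p_i|=\|v_i\|_Q^2\lesssim\Big(\sum_Q|\mathcal Hh|^{1/2}\Big)^2.$$
Apply (3) again, to $h-p_1r_1-p_2r_2$. ∎

Consider an ordered list of squares $Q_1,\dots,Q_K$ of radius at most $n/4$ that covers $\Omega$. Its *model* is the space of images that agree on each $Q_i\setminus\bigcup_{j<i}Q_j$ with an affine function on $Q_i$. There are at most $N^{2K}$ such models, each of dimension at most $3K$. Write $M_t(h)=1+E_t(h)/t^2$.

**Lemma 2.** *For every $h$ and $t>0$, some $h'$ in a model with $K\lesssim M_t(h)$ squares satisfies $\|h-h'\|^2\lesssim t^2M_t(h)$.*

*Proof.* Give each pixel the mass $\mu(\mathbf r)=\min\{1,(|\mathcal Hh(\mathbf r)|/t)^{1/2}\}$. Let $\ell(\mathbf r)$ be the least $\ell\ge0$ such that $\ell=n/4$ or $\mu(Q(\mathbf r,\ell+1))\ge1$. The square $Q(\mathbf r,\ell(\mathbf r))$ is either a single pixel or has mass below $1$. By Lemma 1, $h$ is within $O(t)$ of an affine function on it.

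Repeatedly choose an uncovered pixel with the largest $\ell(\mathbf r)$ and add its square to the list. Each pixel lies in at most four chosen squares. Indeed, if two squares containing it had centres in the same closed quadrant about it, the earlier square would contain the later centre.

After the radii are increased by one, the overlap is at most $36$. Hence at most $36\mu(\Omega)$ chosen squares have radius below $n/4$, and at most $16$ have radius $n/4$. Adding the squared errors proves the lemma. ∎

**Lemma 3.** *For $t$ as in (2), with probability at least $1-2N^{-3}$, all images $h$ satisfy*
$$|\langle\eta,h\rangle|\le\tfrac18\|h\|^2+\tfrac12\big(E_t(h)+t^2\big).$$

*Proof.* There are at most $N^{4K}$ sums of two models with $K$ squares, each of dimension at most $6K$. Shorter lists can be padded by repetition. By Gaussian concentration and a union bound, with the stated probability the projection of $\eta$ on every such sum has norm at most $7\sigma\sqrt{K\log N}$, for all $K$.

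Fix $h$ and put $M=M_t(h)$. Apply Lemma 2 at the thresholds $4^{-i}t$, $i\ge0$. Since $M_{4^{-i}t}(h)\le2^iM$, we obtain images $h_i$ with $O(2^iM)$ squares and
$$\|h-h_i\|\lesssim4^{-i}t\sqrt{2^iM}.$$
Writing $h=h_0+\sum_i(h_{i+1}-h_i)$ gives
$$|\langle\eta,h\rangle|\lesssim\sigma\sqrt{\log N}\Big(\sqrt M\|h\|+tM\sum_{i\ge0}2^{-i}\Big)\lesssim C_0^{-1}\big(\|h\|^2+t^2M\big).$$
Take $C_0$ large. ∎

### 5.2 Proof of the recovery guarantees

*Proof of Theorem 1.* Fix $u$, and put $h=\hat u-u$ and $S=\{|\mathcal Hu|>t\}$. Then $t^2|S|\le E_t(u)$. Since $\mathcal J(\hat u)\le\mathcal J(u)$,
$$\tfrac12\|h\|^2\le\langle\eta+f-u,h\rangle+t^{3/2}\sum\big[\Phi(\mathcal Hu)-\Phi(\mathcal H\hat u)\big].$$
By (1), the bracket is at most $2|\mathcal Hh|^{1/2}$ on $S$. Outside $S$, it is at most
$$2\Phi(\mathcal Hu)-\Phi(\mathcal Hh)\le4|\mathcal Hu|^{1/2}-|\mathcal Hh|^{1/2}+2\sqrt\tau .$$
Hölder's and Young's inequalities give
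$$2t^{3/2}\sum_S|\mathcal Hh|^{1/2}\le Ct^{3/2}|S|^{3/4}\|h\|^{1/2}\le\tfrac18\|h\|^2+C't^2|S|.$$
Moreover, $t^{3/2}\sum_{S^c}|\mathcal Hh|^{1/2}\ge E_t(h)-t^2|S|$ and $Nt^{3/2}\sqrt\tau\le t^2$. Therefore
$$\tfrac14\|h\|^2+E_t(h)\le\langle\eta,h\rangle+C\big(\|f-u\|^2+E_t(u)+t^2\big).$$
On the event of Lemma 3, this gives $\|\hat u-f\|^2\lesssim\mathcal K_t(f)$. Outside that event, it gives $\|\hat u-f\|^2\lesssim\mathcal K_t(f)+\|\eta\|^2$. By Cauchy–Schwarz, the last term contributes $O(\sigma^2)$ to the expectation. ∎

Below, the *mesh of size $k$* is the grid $k\mathbb Z^2$ with all cells cut along the same diagonal. Interpolation on it is continuous and affine on each triangle.

*Proof of Theorem 2(a).* If $\kappa>t$, use $u=f$ in $\mathcal K_t(f)$. Otherwise, let $k$ be the largest power of two with $k\le n$ and $\kappa k^3\le t$. Then
$$N/k^2\le1+4N(\kappa/t)^{2/3}.\tag{4}$$

Let $S$ be the exceptional set. Call a pixel *good* if the horizontal and vertical segments of half-length $4k$ centred at it avoid $S$. Only $O(ks)$ pixels are not good.

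Put $a_{\mathbf p}(\mathbf r)=f(\mathbf p)+\nabla f(\mathbf p)\cdot(\mathbf r-\mathbf p)$. Two good pixels with $|\mathbf p-\mathbf p'|_\infty\le4k$ are joined by an L-shaped path avoiding $S$. Summing differences along this path gives
$$|\nabla f(\mathbf p')-\nabla f(\mathbf p)|\lesssim\kappa|\mathbf p'-\mathbf p|,\qquad|f(\mathbf p')-a_{\mathbf p}(\mathbf p')|\lesssim\kappa|\mathbf p'-\mathbf p|^2.\tag{5}$$

For each node $\mathbf z$ of the mesh of size $k$, choose a good pixel $\mathbf p\in Q(\mathbf z,2k)$ and set $L(\mathbf z)=a_{\mathbf p}(\mathbf z)$. If there is none, set $L(\mathbf z)=0$. Make these choices periodically, and interpolate.

For any good $\mathbf p$, (5) gives $|L-a_{\mathbf p}|\lesssim\kappa k^2$ at all nodes in $Q(\mathbf p,2k)$. On $Q(\mathbf p,k)$, the function $L-a_{\mathbf p}$ is therefore $O(\kappa k^2)$ in size and $O(\kappa k)$-Lipschitz. Using (5) again, $w=f-L$ satisfies the same two bounds on the set of good pixels. For pairs more than $k$ apart, the Lipschitz bound follows from the size bound.

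Extend $w$ to $\Omega$ with the same bounds, by McShane's extension and truncation. If no pixel is good, take $w=0$. Put $u=f-w$. Then
$$\|u-f\|^2\lesssim N\kappa^2k^4\le t^2N/k^2 .$$
Outside $S$, we have $|\mathcal Hu|\lesssim\kappa k\le t/k^2$. Also, $\mathcal Hu=\mathcal HL=0$ wherever the stencil consists of good pixels in one triangle. This excludes only $O(N/k+ks)$ pixels. Hence
$$E_t(u)\lesssim t^2s+(t^2/k)(N/k+ks)\lesssim t^2(s+N/k^2).$$
Apply (4) and Theorem 1. ∎

*Proof of Theorem 2(b).* Let $P_jf$ be the interpolant on the mesh of size $2^j$ whose value at a node $\mathbf z$ is the mean of $f$ over $Q(\mathbf z,2^j-1)$. Then $P_0f=f$, and $P_{\log_2n}f$ is constant. The meshes are nested, so
$$P_jf-P_{j+1}f=\sum_{\mathbf z}c_{j,\mathbf z}\varphi_{j,\mathbf z},$$
where $\varphi_{j,\mathbf z}$ is the nodal hat function of height $2^{-j}$. Each coefficient depends only on $f$ in $Q(\mathbf z,2^{j+2})$, and vanishes if $f$ is affine there. Cauchy–Schwarz gives $|c_{j,\mathbf z}|\lesssim\operatorname{osc}_{j,\mathbf z}(f)$.

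Let $u$ retain the constant and the terms with $\operatorname{osc}_{j,\mathbf z}>t$. Since $\sum|\mathcal H\varphi_{j,\mathbf z}|^{1/2}\lesssim1$ and $p>1/2$,
$$E_t(u)\lesssim t^{3/2}\sum_{\operatorname{osc}>t}\operatorname{osc}^{1/2}\lesssim_pA^pt^{2-p}.$$

For every index set $I$, we have $\|\sum_I\varphi_{j,\mathbf z}\|^2\lesssim|I|$. Indeed, at most three hats of each level are nonzero at a pixel. Summing a geometric series bounds the square of their sum by a constant times $\sum_I4^{-j}\mathbf 1_{\{\varphi_{j,\mathbf z}>0\}}$.

Group the discarded terms according to $2^{-i-1}t<\operatorname{osc}\le2^{-i}t$. Since $p<2$,
$$\|f-u\|\lesssim\sum_{i\ge0}2^{-i}t\,(2^{i+1}A/t)^{p/2}\lesssim_pA^{p/2}t^{1-p/2}.$$
Apply Theorem 1. ∎

### 5.3 Proof of the blur–staircase inequality

Sharp features force most patch functions to have small slopes. To cancel noise, local averages of these slopes must fluctuate. We show that monotonicity permits such fluctuations for only a small set of affine backgrounds.

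First replace each $\phi_{\mathbf z}$ by its Moreau envelope. As the smoothing parameter tends to zero, the envelopes increase to $\phi_{\mathbf z}$ and the minimizers converge. All the maps $m\mapsto\hat u$ are $1$-Lipschitz, so the risks converge uniformly on bounded sets of images. We may thus assume that each $\phi_{\mathbf z}$ is $C^1$, with gradient $\partial\phi_{\mathbf z}$, and that $b\le1/(70d)$. With $h=\hat u-f$, the optimality condition is
$$\partial R(\hat u)=\eta-h.\tag{6}$$

**Claim 3.1.** *For all but fewer than $s$ windows,*
$$\|\partial\phi_{\mathbf z}(v)-\partial\phi_{\mathbf z}(\tilde v)\|_1\le576\,d^2b\quad\text{whenever }\|v\|_\infty,\|\tilde v\|_\infty\le\tfrac14.\tag{7}$$

*Proof.* Let $\phi^0_{\mathbf z}\ge0$ be $\phi_{\mathbf z}$ minus its tangent plane at zero. Let $M_{\mathbf z}$ be its maximum on $\|v\|_\infty\le1/2$, attained at $v^*_{\mathbf z}$. Convexity gives $\phi^0_{\mathbf z}(v)\le2M_{\mathbf z}\|v\|_\infty$ on this cube. It also gives $\|\partial\phi^0_{\mathbf z}(v)\|_1\le4M_{\mathbf z}$ for $\|v\|_\infty\le1/4$. It therefore suffices to show that fewer than $s$ windows have $M_{\mathbf z}>72d^2b$.

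Suppose otherwise. Each window meets fewer than $4d^2$ windows, so we can choose $K=\lfloor s/(9d^2)\rfloor\ge s/(18d^2)$ disjoint ones with this property. Let $f$ equal $2v^*_{\mathbf z}$ on each chosen window, and zero elsewhere. Then $\pm f\in\mathcal D_s$ and $\|f\|^2\le s$.

Let $u^\pm=\pm f+h^\pm$ be the reconstructions from $\pm f+\eta$, with the same noise. Fix $\eta$ such that $\|h^+\|^2+\|h^-\|^2\le2sb^2$. At most $128sb^2\le K/2$ chosen windows contain a pixel where $|h^+|$ or $|h^-|$ exceeds $1/8$. On each remaining chosen window,
$$\phi^0_{\mathbf z}(u^+_{\mathbf z})\ge2M_{\mathbf z}-\phi^0_{\mathbf z}(-h^+_{\mathbf z})\ge\tfrac74M_{\mathbf z},\qquad\phi^0_{\mathbf z}\Big(\frac{u^+_{\mathbf z}+u^-_{\mathbf z}}2\Big)\le\tfrac14M_{\mathbf z}.$$
Every differentiable convex function satisfies
$$\langle\partial\phi(v)-\partial\phi(\tilde v),v-\tilde v\rangle\ge2\Big[\phi(v)+\phi(\tilde v)-2\phi\Big(\frac{v+\tilde v}2\Big)\Big]\ge0.$$
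For the patches $u^\pm_{\mathbf z}$, the left side is thus at least $2M_{\mathbf z}$ on each remaining chosen window. Summing over all windows and using (6), we get
$$4sb\le72Kd^2b<\langle h^--h^+,\,2f+h^+-h^-\rangle\le2\|h^+-h^-\|\,\|f\|\le4sb,$$
a contradiction. ∎

*Proof of Theorem 3.* Put
$$k=\Big\lceil C_1d^4b\,\max\big\{1/\sigma,\sqrt{n/\sigma}\big\}\Big\rceil,$$
with $C_1$ a large absolute constant. Since $b\ge\sigma$, we have $k\ge C_1d^4$. It suffices to prove $\mathcal S\ge\epsilon\sigma^2N/k^2$ for a small absolute $\epsilon$. Suppose this fails. Then $s<\epsilon N/k^2$. The implicit constants below do not depend on $C_1$ or $\epsilon$.

**Step 1: choosing a square and two noise images.** Let $\chi$ be a smooth cutoff supported in $(-\frac12,\frac12)^2$ and equal to $1$ on $[-\frac14,\frac14]^2$. For $\mathbf a\in\mathcal A=[-c_0,c_0]^3$, define
$$f_{\mathbf a}(\mathbf r)=\chi(\mathbf r/n)\Big(a_0+\frac{a_1r_1+a_2r_2}n\Big).$$
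For a small absolute $c_0$, these images belong to $\mathcal C_0$ and are bounded by $1/8$.

The central region $|\mathbf r|_\infty\le n/4$ contains $\gtrsim N/k^2$ disjoint squares of radius $2k$. By Claim 3.1, in at least half of them every window satisfies (7). Averaging over these squares and over uniform $\mathbf a$, we find one of them, $Q=Q(\mathbf c,2k)$, with
$$\mathbb E_{\mathbf a,\eta}\|h\|_Q^2\lesssim\epsilon\sigma^2 .$$

Fix a smooth bump $\Psi$ supported in $(-1,1)^2$. Let $\psi$ be the multiple of $\Psi((\mathbf r-\mathbf c)/k)$ with $\|\psi\|=1$. Its derivatives of order $j\le2$ are $O(k^{-1-j})$.

The reflected noise $\eta'=\eta-2\langle\eta,\psi\rangle\psi$ has the same law as $\eta$. The event $\sigma\le\langle\eta,\psi\rangle\le2\sigma$ has probability above $1/8$. By Markov's inequality, we can fix $\eta$ in this event and a set $\mathcal A'\subset\mathcal A$ of at least half the volume such that
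$$\|h\|_Q\le\sigma/8\quad\text{for all }\mathbf a\in\mathcal A'\text{ and both noises }\eta,\eta'.$$
Call a pair in $\mathcal A'\times\{\eta,\eta'\}$ a *state*. In every state, $|\hat u|\le1/4$ on $Q$.

**Step 2: a localized estimate.** For two states with reconstructions $\hat u,\tilde u$ and errors $h,\tilde h$, put
$$\zeta_{\mathbf z}=\partial\phi_{\mathbf z}(\hat u_{\mathbf z})-\partial\phi_{\mathbf z}(\tilde u_{\mathbf z}),\qquad p=\partial R(\hat u)-\partial R(\tilde u).$$
By (6), $\|p\|_Q\le5\sigma$. By (7), $\|\zeta_{\mathbf z}\|_1\lesssim d^2b$ for windows in $Q$.

A *weight* is a $1/k$-Lipschitz function $\theta$ with values in $[0,1]$ and support in $Q(\mathbf c,k)$. Define
$$[v]_\theta=\sum_{\mathbf z}\theta(\mathbf z)\langle\zeta_{\mathbf z},v_{\mathbf z}\rangle .$$
Then
$$[v]_\theta=\langle p,\theta v\rangle+\sum_{\mathbf z}\big\langle\zeta_{\mathbf z},((\theta(\mathbf z)-\theta)v)_{\mathbf z}\big\rangle .$$
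Only $O(k^2)$ windows contribute, and all lie in $Q$. On each of them, $|\theta(\mathbf z)-\theta|\lesssim d/k$. The sum of $\|v_{\mathbf z}\|_\infty$ over them is $O(kd\|v\|_Q)$. Hence
$$|[v]_\theta|\le\Gamma\|v\|_Q,\qquad\Gamma=Cd^4b\ge\sigma.\tag{8}$$

**Step 3: the averaged slopes must fluctuate.** On $Q$, put $e_0=1/k$ and $e_i=(r_i-c_i)/k^2$ for $i=1,2$. These functions have norm $O(1)$. On the window at $\mathbf z$, Taylor's formula gives
$$\psi=\sum_{i=0}^2\vartheta_i(\mathbf z)e_i+O(d^2/k^3),$$
where, with ordinary derivatives,
$$\vartheta_i=k^2\partial_i\psi\ \ (i=1,2),\qquad\vartheta_0(\mathbf z)=k\Big(\psi(\mathbf z)-\sum_{i=1}^2(z_i-c_i)\partial_i\psi(\mathbf z)\Big).$$
Each $\vartheta_i$ is an absolute constant times a difference of two weights.

Compare the states $(\mathbf a,\eta)$ and $(\mathbf a,\eta')$. By (6),
$$\sum_{\mathbf z}\langle\zeta_{\mathbf z},\psi_{\mathbf z}\rangle=\langle p,\psi\rangle\ge2\sigma-\sigma/4 .$$
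The Taylor remainders contribute $O(d^4b/k)$, which is at most $\sigma/2$ for large $C_1$. Thus one of six fixed pairs $(e,\theta)$ satisfies
$$|[e]_\theta|\ge c_1\sigma,\tag{9}$$
with $c_1>0$ absolute. A single pair satisfies (9) for all $\mathbf a$ in a set $\mathcal A''\subset\mathcal A'$ of volume at least $|\mathcal A|/12$. Fix this pair.

**Step 4: monotonicity limits the fluctuations.** For a state, define
$$T=\sum_{\mathbf z}\theta(\mathbf z)\langle\partial\phi_{\mathbf z}(\hat u_{\mathbf z}),e_{\mathbf z}\rangle .$$
For two states, $T-\tilde T=[e]_\theta$. By (8), all values of $T$ lie in an interval of length $O(\Gamma)$.

There is a vector $\mathbf v\in\mathbb R^3$ with $|\mathbf v|\lesssim n/k^2$ such that $f_{\mathbf a+x\mathbf v}=f_{\mathbf a}+xe$ on $Q$. By Fubini's theorem, for some $\mathbf a$ the set $X=\{x:\mathbf a+x\mathbf v\in\mathcal A''\}$ has length
$$|X|\gtrsim k^2/n.\tag{10}$$

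Take states with parameters $x>\tilde x$ in $X$, with either choice of noise in each. Each $\partial\phi_{\mathbf z}$ is monotone and $\theta\ge0$, so
$$0\le[\hat u-\tilde u]_\theta=(x-\tilde x)(T-\tilde T)+[h-\tilde h]_\theta\le(x-\tilde x)(T-\tilde T)+\Gamma\sigma.$$
If $x-\tilde x\ge2\Gamma/c_1$, it follows that $T-\tilde T\ge-c_1\sigma/2$.

Let $T_-(x)\le T_+(x)$ be the two values of $T$ at $x$. By (9), they differ by at least $c_1\sigma$. For such $x,\tilde x$, we conclude that
$$T_-(x)\ge T_+(\tilde x)-c_1\sigma/2\ge T_-(\tilde x)+c_1\sigma/2 .$$
A $2\Gamma/c_1$-separated subset of $X$ therefore has $O(\Gamma/\sigma)$ points. Taking a maximal one gives
$$|X|\lesssim\Gamma^2/\sigma\lesssim d^8b^2/\sigma .$$
But $k^2/n\ge C_1^2d^8b^2/\sigma$. This contradicts (10) for large $C_1$. ∎

### 5.4 Proof of the optimal rates

*Proof of Theorem 4(i).* The upper bound is Theorem 2(a) with $\kappa=1/N$.

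For the lower bound, suppose that $v_1,\dots,v_K$ are orthogonal, that $\|v_i\|\asymp\sigma$, and that every sum $\sum\pm v_i$ lies in $\mathcal C_s$. With independent random signs, estimation splits into $K$ two-point problems, each with Bayes risk $\gtrsim\sigma^2$. Apply this first to $\lfloor s/6\rfloor$ single pixels of height $\sigma$. Then apply it to $K\asymp N/k^2$ disjoint smooth bumps of width $k\asymp(\sigma N)^{1/3}$ and height $ck^2/N$, with $c$ small. These choices give the two terms of $\mathcal E_*$. ∎

*Proof of Theorem 4(ii).* By (i), it suffices to show that $\mathcal E=\sigma^2s+\operatorname{Risk}(\mathcal C_s)$ satisfies $\mathcal E\gtrsim d^{-4}\mathcal B$. Note that $\mathcal E\ge sb^2$ and $\mathcal E\ge\mathcal S$.

- If $s<9d^2$, then $\mathcal B\le\sigma^2s\sqrt{N/s}\le3d\sigma^2s$, because $N/s\le s$.
- If $b>1/(100d)$, then $\mathcal E\gtrsim s/d^2\ge\mathcal B/d^2$.
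- Otherwise, Theorem 3 gives $\mathcal E^2\ge sb^2\mathcal S\gtrsim d^{-8}\mathcal B^2$. ∎

For (iii), we need a decomposition of the noise. Let $\nabla^*$ be the adjoint of $\nabla$, applied componentwise to fields.

**Lemma 4.** *Fix $\epsilon_0\in(0,1]$ and let $1\le k\le n$. Let $\xi$ be a centred Gaussian image on a torus of side $n$ or $n/4$, with covariance at most $C\sigma^2I$. Put $\nu=C'\sigma\log N$, with $C'$ large in terms of $C$ and $\epsilon_0$. With probability at least $1-N^{-3}$, we can write $\xi=\xi_0+\nabla^*\alpha$ and $\alpha=\nabla^*\beta$, where*
$$\|\xi_0\|\le\nu n/k,\qquad\max|\alpha|\le\epsilon_0\nu,\qquad\max|\beta|\le\epsilon_0\nu k .$$

*Proof.* Let $\xi_0$ contain the $O(N/k^2)$ Fourier modes with frequency $\lambda\in(-\pi,\pi]^2$, $|\lambda|\le1/k$. Put $\beta=\mathcal H(\nabla^*\nabla)^{-2}(\xi-\xi_0)$ and $\alpha=\nabla^*\beta$. The entries of $\alpha$ and $\beta$ have variances bounded, respectively, by constants times
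$$\frac{\sigma^2}N\sum_{|\lambda|>1/k}|\lambda|^{-2}\lesssim\sigma^2\log N,\qquad\frac{\sigma^2}N\sum_{|\lambda|>1/k}|\lambda|^{-4}\lesssim\sigma^2k^2 .$$
Gaussian concentration and a union bound finish the proof. ∎

*Proof of Theorem 4(iii).* Let $\epsilon_0$ be a small absolute constant, take $\nu$ from Lemma 4, and put
$$\mathcal E=\nu^2s+\nu^{4/3}N^{1/3}+\sqrt{\nu^3s\min\{n,\nu N\}}\ \lesssim\ (\mathcal E_*+\mathcal B)\log^2N .$$
If $\mathcal E\ge\nu^2N$, take $R=0$. Otherwise, set $k=\nu n/\sqrt{\mathcal E}$. Then $1\le k\le n$ and $\nu k\le\mathcal E$.

Fix $f\in\mathcal C_s$ with exceptional set $S$. It suffices to prove $\|\hat u-f\|^2\lesssim\mathcal E$ whenever the decompositions of Lemma 4 hold. Indeed, they hold for $\eta=0$, and $\hat u$ is $1$-Lipschitz in $\eta$. The exceptional event then contributes only $O(\mathcal E)$ to the risk.

**Case 1: $\nu\le1/n$.** Use the HS norm $R(u)=\nu k\sum|\mathcal Hu|_*$, where $|\cdot|_*$ is the nuclear norm. With $h=\hat u-f$, minimality and Lemma 4 give
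$$\tfrac12\|h\|^2\le\sqrt{\mathcal E}\|h\|+\nu k\sum\big(|\mathcal Hh|_*+|\mathcal Hf|_*-|\mathcal H\hat u|_*\big).$$
The summand is at most $2|\mathcal Hh|_*$ on $S$ and $O(1/N)$ elsewhere. So the sum is $O(\sqrt s\|h\|+1)$. Since $\nu^2k^2s=\nu^4sN/\mathcal E\le\mathcal E$, the result follows.

**Case 2: $\nu>1/n$.** We construct a regularizer that stores the local slope in small pixel-scale oscillations of the image itself. Set
$$\Lambda=\sqrt{\mathcal E/s},\qquad\delta=\sqrt{\mathcal E}/n,\qquad\omega=\Lambda n/\nu,\qquad\lambda=\nu/(\delta\omega).$$
The inequalities $\mathcal E^2\ge\nu^3sn$ and $\nu^2s\le\mathcal E\le\nu^2s^2$, together with $\nu s>1$, give
$$\nu\le\Lambda\le\mathcal E,\qquad\omega\ge n,\qquad\nu k\le\Lambda\delta\omega\le\mathcal E,\qquad\lambda\le\Lambda.\tag{11}$$

*Construction.* On the torus of side $n/4$, define $U(\mathbf j)=u(4\mathbf j)$. Define $V(\mathbf j)\in\mathbb R^{15}$ by
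$$V_{\mathbf p}(\mathbf j)=u(4\mathbf j+\mathbf p)-U(\mathbf j)-\tfrac14\,\mathbf p\cdot\nabla U(\mathbf j),\qquad\mathbf p\in\{0,1,2,3\}^2\setminus\{0\}.$$
The linear map $u\mapsto(U,V)$ is a bijection. It and its inverse have norm $O(1)$.

Let $\chi_0$ be a smooth cutoff, equal to $1$ on the disc of radius $7$ and supported in the disc of radius $8$. For $y\in\mathbb R^2$, put $W(y)=\sqrt{n^{-2}+|y|^2}$ and
$$\gamma(y)=\delta\,\chi_0(ny)\,(\cos\omega y_1,\sin\omega y_1,\cos\omega y_2,\sin\omega y_2,0,\dots,0)\in\mathbb R^{15}.$$
Then $\|D^j\gamma\|\lesssim\delta\omega^j$ for $j\le2$. Also, $D\gamma^{\mathsf T}D\gamma=\delta^2\omega^2I$ for $|y|\le6/n$. Define
$$R(u)=\sum_{\mathbf j}\big[C_2\Lambda W(\nabla U)+\Pi(u)\big],\qquad\Pi(u)=\lambda|V-\gamma(\nabla U)|+\Lambda|\nabla V| .$$
Each summand depends on a $9\times9$ patch. By (11), $\Pi$ is $O(\Lambda)$-Lipschitz in that patch.

Each summand is also convex. On the support of $\gamma$, we have $D^2W\succeq cnI$ and $\lambda\|D^2\gamma\|\lesssim\Lambda n$. For a large absolute $C_2$, the function
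$$(y,V)\mapsto C_2\Lambda W(y)+\lambda\langle e,V-\gamma(y)\rangle$$
is therefore convex for every $|e|\le1$. Take the supremum over $e$.

*The comparison image.* Let $(U^f,V^f)$ be the coordinates of $f$, and put $y=\nabla U^f$. Let $u^*$ have coordinates $(U^f,V^f+\gamma(y))$. Then $\|u^*-f\|^2\lesssim N\delta^2=\mathcal E$.

Call $\mathbf j$ *regular* if $Q(4\mathbf j,8)$ avoids $S$. Only $O(s)$ sites are irregular. At a regular site, $|y|\le6/n$, the differences of $y$ to adjacent sites are $O(1/N)$, and $|V^f|+|\nabla V^f|\lesssim1/N$. By (11),
$$\sum_{\rm reg}\Pi(u^*)\lesssim\Lambda+\Lambda\delta\omega\lesssim\mathcal E.\tag{12}$$

Let $h=\hat u-u^*$ have coordinates $(h_U,h_V)$. Put
$$\mathcal P=\sum_{\rm reg}\Big[\Pi(\hat u)+\Lambda\min\{n|\nabla h_U|^2,|\nabla h_U|\}\Big],\qquad\mathcal R=\mathcal E+\sqrt{\mathcal E}\|h\| .$$
Any term bounded by $O(\Lambda)$ times a local norm of $h$ sums over the irregular sites to $O(\Lambda\sqrt s\|h\|)=O(\mathcal R)$. We use this repeatedly.

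*The penalty.* The function $W$ lies above its tangent planes. For $|y|\le6/n$, the gap at $y+x$ is $\gtrsim\min\{n|x|^2,|x|\}$. The field $\nabla^*(\partial W(y))$ is $O(1)$ at irregular sites and $O(1/n)$ at regular sites, so its norm is $O(\sqrt s)$. Together with (12), this gives
$$R(\hat u)-R(u^*)\ge c\,\mathcal P-O(\mathcal R).\tag{13}$$

*The noise.* Write $\langle\eta,h\rangle=\langle\xi,h_U\rangle+\langle\xi',h_V\rangle$, and apply Lemma 4 to $\xi$ and to each component of $\xi'$. The low-frequency parts contribute $O(\mathcal R)$. By (12),
$$\Lambda\sum|\nabla h_V|\le\mathcal P+O(\mathcal R).\tag{14}$$
Since $\nu\le\Lambda$, the rest of $\xi'$ contributes $O(\epsilon_0\mathcal P+\mathcal R)$.

For the rest of $\xi$, put $B=(\delta\omega)^{-2}D\gamma(y)^{\mathsf T}$, so that $\|B\|\lesssim1/(\delta\omega)$. Split
$$\langle\alpha,\nabla h_U\rangle=\langle\alpha,\nabla h_U-Bh_V\rangle+\langle\beta,\nabla(Bh_V)\rangle.\tag{15}$$
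At a regular site, $B\,D\gamma(y)=I$. If $(\hat U,\hat V)$ are the coordinates of $\hat u$, then
$$h_V=[\hat V-\gamma(\nabla\hat U)]+[\gamma(y+\nabla h_U)-\gamma(y)]-V^f .$$
Taylor's formula, the Lipschitz bound on $\gamma$, and $\nu\omega=\Lambda n$ give
$$\nu|\nabla h_U-Bh_V|\lesssim\lambda|\hat V-\gamma(\nabla\hat U)|+\Lambda\min\{n|\nabla h_U|^2,|\nabla h_U|\}+\lambda/N .$$
At an irregular site, the left side is $O(\Lambda(|\nabla h_U|+|h_V|))$. Hence the first term of (15) is $O(\epsilon_0\mathcal P+\mathcal R)$.

By (11), $\nu k\|B\|\lesssim\Lambda$ everywhere. At regular sites, $\|\nabla B\|\lesssim1/(\delta N)$. The discrete product rule gives
$$\nu k\sum|\nabla(Bh_V)|\lesssim\Lambda\sum|\nabla h_V|+\frac{\nu k}{\delta n}\|h\|+\mathcal R\lesssim\mathcal P+\mathcal R,$$
where we used (14) and $\nu k/(\delta n)\le\sqrt{\mathcal E}$. Altogether, $\langle\eta,h\rangle\le C\epsilon_0\mathcal P+O(\mathcal R)$.

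*Conclusion.* Minimality of $\hat u$ gives
$$\tfrac12\|h\|^2\le\langle\eta+f-u^*,h\rangle-\big(R(\hat u)-R(u^*)\big).$$
For small $\epsilon_0$, (13) absorbs the term containing $\mathcal P$. Thus $\|h\|^2\lesssim\mathcal E+\sqrt{\mathcal E}\|h\|$, and so $\|\hat u-f\|^2\lesssim\mathcal E$. ∎
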